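# Cheap control of the bidomain system: The price of a vanishing intracellular current

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper treats the control problem of [Kunisch/Wagner 11] in the limit of a vanishing control weight. On a bounded domain $\Omega\subset\mathbb R^3$ and a time interval $[0,T]$, the potentials $\Phi_i$, $\Phi_e$, $\Phi_{tr}=\Phi_i-\Phi_e$ and the gating variable $W$ obey

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}(M_i\nabla\Phi_i)=I_i,\tag{1.1}$$
$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e,\tag{1.2}$$
$$\partial_tW+\varepsilon W=\varepsilon\kappa\,\Phi_{tr},\qquad \Phi_{tr}(0)=\Phi_0,\quad W(0)=W_0,\tag{1.3}$$
$$\mathfrak n^{\mathrm T}M_i\nabla\Phi_i=\mathfrak n^{\mathrm T}M_e\nabla\Phi_e=0\quad\text{on }\partial\Omega.\tag{1.4}$$

The ionic current is that of FitzHugh-Nagumo or Rogers-McCulloch,

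$$I_{ion}(\varphi,w)=b\,\varphi(\varphi-a)(\varphi-1)+w\quad\text{or}\quad I_{ion}(\varphi,w)=b\,\varphi(\varphi-a)(\varphi-1)+\varphi w,\tag{1.5}$$

with $0<a<1$ and $b,\varepsilon,\kappa>0$. An electrode cannot inject current into the cells, so $I_i=0$. The control $I_e$ acts in an open set $\omega\subseteq\Omega$ and has spatial mean zero. For a target $\Phi_d$, consider

$$\text{(P)}\qquad F(I_e)=\frac12\int_0^T\!\!\int_\Omega(\Phi_{tr}-\Phi_d)^2\,dx\,dt+\frac\mu2\int_0^T\!\!\int_\omega I_e^2\,dx\,dt\longrightarrow\inf!$$

Let $m(\mu)$ be the infimum over square integrable controls. Kunisch and Wagner also impose a pointwise bound $R$. Their minimal value decreases to $m(\mu)$ as $R\to\infty$, so our lower bounds hold for every $R$.

The requirement $I_i=0$ matters even if $\omega=\Omega$. Integration of (1.1) shows that a target cannot be a trajectory unless

$$q(t)=\int_\Omega\big(\partial_t\Phi_d+I_{ion}(\Phi_d,W_d)\big)\,dx\tag{1.6}$$

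vanishes, where $W_d$ is the gating variable of $\Phi_d$. We ask: *can an extracellular control imitate the forbidden intracellular current, and at what price as $\mu\to0$?*

We assume smooth data with $M_i\mathfrak n$ parallel to $M_e\mathfrak n$ on $\partial\Omega$ (Assumptions 2.1.), and regular targets starting at $\Phi_0$ (Definition 2.4.). Put

$$\theta(x)=\max_{\xi\neq0}\frac{\xi^{\mathrm T}M_i(x)\xi}{\xi^{\mathrm T}(M_i+M_e)(x)\xi},\qquad\gamma(x)=\frac{2}{3^{3/4}\sqrt{b\,\theta(x)}}.\tag{1.7}$$

Our first main result (Theorem 3.1.) gives, for $\omega=\Omega$,

$$\lim_{\mu\to0}\mu^{-1/4}\,m(\mu)=\Big(\min_{\overline\Omega}\gamma\Big)\int_0^T|q(t)|\,dt.\tag{1.8}$$

For general $\omega$, either the target is a trajectory and $m(\mu)=O(\mu)$, or $m(\mu)\geqslant c\,\mu^{1/4}$ for small $\mu$. In the second case, the order $\mu^{1/4}$ is exact whenever the target can be produced by currents $I_i,I_e$ acting in a compact part of $\omega$. The constant is governed by a *sparse control problem for the intracellular current*, with objective $\iint\gamma\,|I_i|$. The missing current is supplied by the cubic term: $\Phi_{tr}$ leaves the target in small spots of height $\mu^{-1/4}$, and $-b(\Phi_{tr}-\Phi_d)^3$ converges to a measure which acts as $I_i$.

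The second main result (Theorem 4.2.) concerns targets which violate the equations away from $\overline\omega$, in the sense of Definition 4.1. They form an open and dense set if $\Omega\setminus\overline\omega\neq\emptyset$. Each of them satisfies

$$m(\mu)\geqslant c\,\mu^{1/7}\quad\text{for small }\mu.\tag{1.9}$$

The exponent $1/7$ is attained by some such target as soon as $M_i$ and $M_e$ fail to be proportional at one point of $\Omega\setminus\overline\omega$.

The results have three limits. For $\omega\neq\Omega$, the upper and lower constants at order $\mu^{1/4}$ are shown to agree, in general, only for all but countably many sets of a nested family. We do not claim that every target attains the rate (1.9). The linearized Aliev-Panfilov model is not covered, since its term $\varphi w$ is itself of cubic order.

For fixed $\mu$, existence and optimality conditions are due to [Kunisch/Wagner 11], with corrections in [Kunisch/Wagner 14]. Controllability of monodomain models is studied in [Bendahmane/Chaves-Silva 15] and [Kunisch/Souza 18]. Cheap control of linear systems goes back to [Kwakernaak/Sivan 72], and rates for a linear PDE are given in [Neumüller/Steinbach 21]. The closest nonlinear work known to us is [Guerra/Sarychev 09], which measures the growth of minimizing controls in finite dimensions.

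Producing new directions by large, short excursions through an odd nonlinearity is an idea of [Jurdjevic/Kupka 85]. It was applied to parabolic equations in [Glatt-Holtz/Herzog/Mattingly 18], [Nersesyan 21] and [Buffe/Duca/Parada 26]. For tracking with quadratic nonlinearities, see [Rissel/Tucsnak 25]. These works show that approximation is possible but do not determine its cost. Concentration of an absorption term into a measure is known from [Brezis/Friedman 83] and, in optimal control, from [Ponce/Wilmet 18]. Measure-valued parabolic controls are treated in [Casas/Clason/Kunisch 13]. We know of no earlier result like (1.8) or (1.9), even for the scalar cubic heat equation.

Section 2 collects the basic estimates. Sections 3 and 4 treat the exponents $1/4$ and $1/7$.

**Notations.**

We write $\Omega_T=\Omega\times(0,T)$ and $\mathrm X=W^{1,2}(\Omega)$. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, while $\|\cdot\|_p$ is the norm of $L^p(\Omega_T)$. The space $L^2_0(\omega)$ consists of the functions in $L^2(\Omega)$ with mean zero which vanish outside $\omega$. Bochner spaces over $(0,T)$ are written $L^p[\,\cdot\,]$. The positive constants $c,C$ may depend on the data and the target.

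## 2. The reduced bidomain system.

### a) Assumptions; the operators $A$ and $B$.

**Assumptions 2.1. (Standing assumptions)**

*1) $\Omega$ is of class $C^\infty$. The set $\omega\subseteq\Omega$ is open and nonempty, and $\partial\omega$ is a null set.*

*2) $M_i,M_e$ are smooth, symmetric and positive definite on $\overline\Omega$. The vectors $M_i\mathfrak n$ and $M_e\mathfrak n$ are parallel on $\partial\Omega$.*

*3) $I_{ion}$ is given by (1.5), $W_0\in L^\infty(\Omega)$, and $\Phi_0\in\mathrm D=\{u\in W^{2,2}(\Omega)\mid\mathfrak n^{\mathrm T}M_i\nabla u=0\text{ on }\partial\Omega\}$.*

The boundary condition in 2) is customary in the theory of strong solutions, cf. [Giga/Kajiwara 18]. It holds for axially symmetric tissue with fibres tangent to the boundary.

Put $M=M_i+M_e$. Let $A_i,A_e,A_s\colon\mathrm X\to\mathrm X^*$ be the weak Neumann realizations of $-\operatorname{div}(M_i\nabla\,\cdot)$, $-\operatorname{div}(M_e\nabla\,\cdot)$ and $-\operatorname{div}(M\nabla\,\cdot)$. The same symbols denote the differential expressions, and inverses are normalized by mean zero. By elliptic regularity, each operator maps $\mathrm D\cap L^2_0(\Omega)$ isomorphically onto $L_0^2(\Omega)$. Hence

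$$B=A_iA_s^{-1}$$

is an automorphism of $L^2_0(\Omega)$. Up to sign, $BI$ is the activating function of [Sobie/Susil/Tung 97] for the potential $A_s^{-1}I$.

For $z\in\mathrm X$, put $z_e=-A_s^{-1}A_iz$ and $z_i=z+z_e$. The bidomain operator is $Az=A_iz_i=-A_ez_e$. It is symmetric and bounded from $\mathrm X$ to $\mathrm X^*$, and $\langle Az,z\rangle\geqslant c\|\nabla z\|^2$. Moreover, $Az\in L^2(\Omega)$ if and only if $z\in\mathrm D$, and then $Az=BA_ez$.

**Lemma 2.2.** *Let $\chi$ be Lipschitz. For $z\in\mathrm X$ and smooth $p$,*

$$\langle Az,\chi^2(z-p)\rangle\geqslant-C_\chi\big(\|z\|^2+\|p\|^2_{C^1(\operatorname{supp}\chi)}\big).$$

**Proof.** Since $(z_e,I)=-(z,BI)$ for $I\in L_0^2(\Omega)$, we have $\|z_e\|+\|z_i\|\leqslant C\|z\|$. Therefore

$$\langle Az,\chi^2z\rangle=\langle A_iz_i,\chi^2z_i\rangle+\langle A_ez_e,\chi^2z_e\rangle\geqslant c\|\chi\nabla z_i\|^2-C\|z\|^2.$$

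Further, $|\langle A_iz_i,\chi^2p\rangle|\leqslant C\|\chi\nabla z_i\|\,\|p\|_{C^1(\operatorname{supp}\chi)}$. Young's inequality gives the claim. ∎

### b) Weak solutions and their stability.

Elimination of $\Phi_e$ turns (1.1) – (1.4) into

$$\partial_tv+Av+I_{ion}(v,w)=s,\qquad\partial_tw+\varepsilon w=\varepsilon\kappa v,\tag{2.1}$$

with $(v,w)=(\Phi_{tr},W)$ and $s=I_i-B(I_i+I_e)$. For initial values in $L^2(\Omega)$ and $s\in L^2[\mathrm X^*]$, there is a weak solution with $v\in L^2[\mathrm X]\cap L^4(\Omega_T)$ and $v,w$ continuous in time with values in $L^2(\Omega)$ ([Bourgault/Coudière/Pierre 09], Theorem 30).

We use the usual chain rule $2\langle\partial_tv,\Theta v\rangle=\frac d{dt}(\Theta v,v)$ for symmetric operators $\Theta$ which are bounded on $L^2(\Omega)$, $L^4(\Omega)$ and $\mathrm X$. It follows by mollification in time. The next lemma is a variant of [Kunisch/Wagner 14], Theorem 1.2., whose constant does not involve the size of the controls.

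**Lemma 2.3.** *Let $(v,w)$ and $(\bar v,\bar w)$ solve (2.1) with $s-\bar s=s_1+s_2$. Then $e=v-\bar v$ and $d=w-\bar w$ satisfy*

$$\sup_t\big(\|e(t)\|+\|d(t)\|\big)\leqslant C\big(\|e(0)\|+\|d(0)\|+\|s_1\|_{L^2[\mathrm X^*]}+\|s_2\|_{L^1[L^2(\Omega)]}\big).$$

*The constant depends on the solutions only through a bound for $\sup_t\|\bar w(t)\|$. It is valid on subintervals too.*

**Proof.** The cubic polynomial $g$ in (1.5) satisfies $(g(v)-g(\bar v))e\geqslant(\frac b4v^2-C)e^2$. In the Rogers-McCulloch case, $(vw-\bar v\bar w)e=vde+\bar we^2$. Here $|vde|\leqslant\frac b4v^2e^2+Cd^2$, and for every $\delta>0$

$$\int_\Omega|\bar w|e^2\,dx\leqslant C\|\bar w\|\,\|e\|^{1/2}\|e\|_{\mathrm X}^{3/2}\leqslant\delta\|e\|_{\mathrm X}^2+C_\delta\|\bar w\|^4\|e\|^2.$$

Thus, for both models, $y=\|e\|^2+\|d\|^2$ obeys $y'\leqslant C(y+\|s_1\|_{\mathrm X^*}^2+\|s_2\|\sqrt y)$. Apply Gronwall's inequality. ∎

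In particular, solutions are unique and $F$ is continuous. Since bounded controls are dense, this proves the assertion about $R\to\infty$ in the introduction.

### c) Targets and their defects.

**Definition 2.4. (Target, defect)** *A target is a function $\Phi_d\in L^\infty[\mathrm D]\cap W^{1,\infty}[L^2(\Omega)]$ with $\Phi_d(0)=\Phi_0$. With $W_d$ determined from $\Phi_d$ by (1.3), its defect is*

$$\rho=\partial_t\Phi_d+A\Phi_d+I_{ion}(\Phi_d,W_d)\in L^\infty[L^2(\Omega)].$$

Both $\Phi_d$ and $W_d$ are bounded, and $q=(\rho,1)$. For a control $I\in L^2[L_0^2(\omega)]$, the error $z=\Phi_{tr}-\Phi_d$ solves

$$\partial_tz+Az+bz^3+N(z)=-\rho-BI,\qquad z(0)=0.\tag{2.2}$$

Here $N(z)=I_{ion}(\Phi_d+z,W_d+\eta)-I_{ion}(\Phi_d,W_d)-bz^3$ with $\eta(t)=\varepsilon\kappa\int_0^te^{-\varepsilon(t-s)}z(s)\,ds$. The map $N$ is local in $x$, and

$$|N(z)|\leqslant C\big(|z|+|\eta|+z^2+|z\eta|\big),\qquad\sup_t\|\eta(t)\|_{L^p(\Omega)}\leqslant C\|z\|_p\quad(1\leqslant p\leqslant\infty).\tag{2.3}$$

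The test functions which do not see the control form the space

$$\mathcal T(\omega)=\{\psi\in\mathrm D\mid(BI,\psi)=0\ \ \forall\,I\in L^2_0(\omega)\}\subset C^0(\overline\Omega).$$

It contains the constants, and nothing else if $\omega=\Omega$. For $\psi\in\mathcal T(\omega)$, (2.2) gives

$$\frac d{dt}(z,\psi)+(z,A\psi)+\int_\Omega\big(bz^3+N(z)\big)\psi\,dx=-(\rho,\psi).\tag{2.4}$$

**Lemma 2.5.** *If $f\in L^2(\Omega)$ is orthogonal to $\mathcal T(\omega)$, then $f\in BL_0^2(\omega)$.*

**Proof.** As $(f,1)=0$, we have $f=BI$ with $I\in L_0^2(\Omega)$. For $u\in C_c^\infty(\Omega\setminus\overline\omega)$, the function $\psi=A_i^{-1}A_su$ satisfies $(BJ,\psi)=(J,u)$ for all $J\in L_0^2(\Omega)$. So $\psi\in\mathcal T(\omega)$ and $(I,u)=0$. Hence $I$ vanishes almost everywhere outside $\omega$. ∎

## 3. The exponent 1/4 and the limit problem.

### a) Statement of the results.

The limit problem is posed for finite signed measures $\nu$ on $\overline\omega\times[0,T]$:

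$$\text{(L)}\qquad\int\gamma\,d|\nu|\longrightarrow\inf!\,;\qquad\int\psi(x)\varphi(t)\,d\nu=\int_0^T(\rho,\psi)\,\varphi\,dt\quad\forall\,\psi\in\mathcal T(\omega),\ \varphi\in C_c^\infty(0,T).$$

The constraint is the weak form of $\rho=\nu-BJ$ with $J$ supported in $\omega$. It says that $\nu$, used as an intracellular current together with a suitable extracellular one, produces the target. Let $V(\omega)\in[0,\infty]$ be the infimum. It does not increase when $\omega$ grows.

**Theorem 3.1. (Asymptotics of the minimal value)** *Let Assumptions 2.1. hold, and let $\Phi_d$ be a target.*

*1) We have $\liminf_{\mu\to0}\mu^{-1/4}m(\mu)\geqslant V(\omega)$. Further, $V(\omega)=0$ if and only if some control yields $\Phi_{tr}=\Phi_d$. In that case $m(\mu)=O(\mu)$.*

*2) If $\omega=\Omega$, then (1.8) holds, and the limit equals $V(\Omega)$.*

*3) Suppose that $\Phi_d$ is produced in (1.1) – (1.4) by currents $I_i\in L^\infty[L^2(\Omega)]$ and $I_e\in L^2(\Omega_T)$ which vanish outside an open set $\omega'\Subset\omega$. Then*

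$$\limsup_{\mu\to0}\mu^{-1/4}m(\mu)\leqslant V(\omega')\leqslant\iint\gamma\,|I_i|\,dx\,dt.$$

**Corollary 3.2. (Existence of the limit for localized controls)** *Let $\Phi_d$ be as in Theorem 3.1., 3).*

*1) Let $\omega_r$, $0<r<1$, be control sets with $\omega'\Subset\omega_r\Subset\omega_s$ for $r<s$. For all but countably many $r$, the problem with $\omega=\omega_r$ satisfies $\mu^{-1/4}m(\mu)\to V(\omega_r)$.*

*2) If $\theta$ is constant on $\omega$ and $I_i\geqslant0$, then $\mu^{-1/4}m(\mu)\to\iint\gamma\,I_i\,dx\,dt$.*

The function $\theta$ is constant in the usual fibre models, where $M_i$ and $M_e$ have constant eigenvalues in a common rotating frame.

**Corollary 3.3. (Structure of nearly optimal processes)** *Assume $\mu^{-1/4}m(\mu)\to V(\omega)<\infty$, and let $F(I_\mu)=m(\mu)+o(\mu^{1/4})$. Then the errors $z_\mu$ are bounded in $L^3(\Omega_T)$, every weak-star limit point of $-bz_\mu^3$ solves (L), and*

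$$\mu^{-1/4}\|z_\mu\|_2^2\to\tfrac32V(\omega),\qquad\mu^{3/4}\|I_\mu\|_2^2\to\tfrac12V(\omega).$$

Throughout this section, $H=\mu^{-1/4}$.

### b) The lower bound.

At high frequencies, $B$ transmits at most the fraction $\theta$ of the control. The next lemma makes this precise.

**Lemma 3.4.** *Let $\sigma\in C^\infty(\overline\Omega)$ be positive with $\sigma\theta<1$ on $\overline\omega$. Put $S_\lambda=\lambda(\lambda+A_s)^{-1}$ and $\Theta_\lambda=(1-S_\lambda)\sigma(1-S_\lambda)$. Then*

$$\limsup_{\lambda\to\infty}\|\Theta_\lambda B\|_{L_0^2(\omega)\to L^2(\Omega)}\leqslant1.$$

**Proof.** • **Step 1.** *For $I\in L^2_0(\omega)$ and $h=A_s^{-1}I$,*

$$\|\sigma BI\|\leqslant\|I\|+C\|h\|_{\mathrm X}.\tag{3.1}$$

Choose a smooth $\tilde\sigma\geqslant0$ with $\tilde\sigma=\sigma$ near $\overline\omega$ and $\tilde\sigma\theta\leqslant1$ on $\overline\Omega$. The matrices $M_\pm=M\pm\tilde\sigma M_i$ are positive semidefinite, and the fields $u_\pm=M_\pm\nabla h$ are tangent to $\partial\Omega$. For smooth $I\in L_0^2(\Omega)$, two integrations by parts (cf. [Grisvard 85], Theorem 3.1.1.1) give

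$$\int_\Omega\operatorname{div}u_+\operatorname{div}u_-\,dx=\int_\Omega\operatorname{tr}(Du_+Du_-)\,dx+\int_{\partial\Omega}u_-\cdot(u_+\cdot\nabla)\mathfrak n\,dS.$$

We have $\operatorname{div}u_\pm=-(I\pm\tilde\sigma BI)+O(|\nabla h|)$ and $Du_\pm=M_\pm D^2h+O(|\nabla h|)$. Further,

$$\operatorname{tr}(M_+D^2h\,M_-D^2h)=|M_+^{1/2}D^2h\,M_-^{1/2}|^2\geqslant0.$$

By the trace inequality, the boundary integral is $O(\|h\|_{W^{2,2}}\|h\|_{\mathrm X})$. Hence

$$\|\tilde\sigma BI\|^2\leqslant\|I\|^2+C\|I\|\,\|h\|_{\mathrm X}.$$

By density, this holds on all of $L_0^2(\Omega)$. If $I\in L_0^2(\omega)$, then $A_sh=0$ near the support of $\sigma-\tilde\sigma$. Local regularity up to the boundary gives $\|(\sigma-\tilde\sigma)BI\|\leqslant C\|h\|_{\mathrm X}$, and (3.1) follows.

• **Step 2.** *Removal of the compact term.* For $u=S_\lambda f$ and $v=S_\lambda g$,

$$\big((\sigma S_\lambda-S_\lambda\sigma)f,g\big)=\frac1\lambda\int_\Omega\nabla\sigma^{\mathrm T}M(u\nabla v-v\nabla u)\,dx=O(\lambda^{-1/2})\,\|f\|\,\|g\|.$$

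So we may replace $\Theta_\lambda B$ by $(1-S_\lambda)^2\sigma B$. Let $\delta>0$. The map $I\mapsto h\in\mathrm X$ is compact. By (3.1), $\sigma B$ therefore has norm at most $1+\delta$ on the orthogonal complement of some finite-dimensional subspace of $L^2_0(\omega)$. On that subspace, $(1-S_\lambda)^2\sigma B\to0$ in norm. Since $\|1-S_\lambda\|\leqslant1$, the claim follows. ∎

**Proposition 3.5.** *Let $H\to\infty$ along a sequence, and let the controls $I$ and errors $z$ satisfy $H\|z\|_2^2\to\alpha<\infty$ and $H^{-3}\|I\|_2^2\to\beta<\infty$. Then $z$ is bounded in $L^3(\Omega_T)$. Every weak-star limit point $\nu$ of $-bz^3$ is feasible in (L), and*

$$\int\gamma\,d|\nu|\leqslant2\cdot3^{-3/4}\alpha^{3/4}\beta^{1/4}\leqslant\tfrac12(\alpha+\beta).\tag{3.2}$$

**Proof.** • **Step 1.** *Compactness.* Test (2.2) with $z$. By (2.3),

$$\iint|N(z)z|\leqslant C(\|z\|_2^2+\|z\|_3^3)\leqslant\tfrac b2\|z\|_4^4+C\|z\|_2^2.$$

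Since $\|I\|_2\|z\|_2\leqslant CH$, we obtain

$$\sup_t\|z(t)\|^2+\|z\|^2_{L^2[\mathrm X]}+\|z\|_4^4\leqslant CH,\qquad\|z\|_3^3\leqslant\|z\|_2\|z\|_4^2\leqslant C.\tag{3.3}$$

Pass to a subsequence along which $-bz^3$ converges to a measure $\nu$ on $\overline\Omega\times[0,T]$. As $\|z\|_2\to0$ and $\|N(z)\|_1\to0$, (2.4) yields the integral identity in (L).

• **Step 2.** *A weighted energy inequality.* Take $\sigma$ as in Lemma 3.4., and test (2.2) with $\Theta_\lambda z=\sigma z-R_\lambda z$. The operator $R_\lambda=\sigma S_\lambda+S_\lambda\sigma(1-S_\lambda)$ maps $L^2(\Omega)$ boundedly into $W^{2,2}(\Omega)\subset L^\infty(\Omega)$. The time derivative contributes $\frac12(\Theta_\lambda z(T),z(T))\geqslant0$. By Lemma 2.2. and (3.3),

$$\int_0^T\langle Az,\Theta_\lambda z\rangle\,dt\geqslant-C\|z\|_2^2-C_\lambda\|z\|_{L^2[\mathrm X]}\|z\|_2\geqslant-C_\lambda,$$

$$\iint|bz^3+N(z)+\rho|\,|R_\lambda z|\leqslant C_\lambda\sup_t\|z(t)\|\leqslant C_\lambda H^{1/2},\qquad\iint|N(z)+\rho|\,\sigma|z|\leqslant C.$$

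Consequently,

$$b\iint\sigma z^4\leqslant\|\Theta_\lambda BI\|_2\|z\|_2+C_\lambda H^{1/2}.$$

Let $H\to\infty$ and then $\lambda\to\infty$. Lemma 3.4. gives $\limsup H^{-1}b\iint\sigma z^4\leqslant\sqrt{\alpha\beta}$.

• **Step 3.** *Conclusion.* By the Cauchy-Schwarz inequality,

$$\int\sqrt\sigma\,d|\nu|\leqslant\liminf\,b\,\|z\|_2\Big(\iint\sigma z^4\Big)^{1/2}\leqslant b^{1/2}\alpha^{3/4}\beta^{1/4}.$$

Choose admissible weights $\sigma$ which tend pointwise to $1/\theta$ on $\overline\omega$ and to $+\infty$ elsewhere. By Fatou's lemma, $\nu$ is concentrated on $\overline\omega\times[0,T]$, and the first inequality in (3.2) holds. The second is the inequality of the means for $\alpha/3,\alpha/3,\alpha/3,\beta$. ∎

### c) The upper bound.

Let $\Gamma_0,\Gamma\subset\omega$ be compact with $\Gamma_0\subset\operatorname{int}\Gamma$. Choose $\chi\in C_c^\infty(\omega)$ with $\chi=1$ near $\Gamma$. Let $G$ be the Green operator of $-\operatorname{div}(M_i\nabla\,\cdot)$ on $\Omega$ with Dirichlet conditions, and put $E=\chi G$. For $f\in L^2(\Omega)$ supported in $\Gamma$,

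$$A_sEf\in L_0^2(\omega),\qquad B(A_sEf)=A_iEf=f+Kf,\tag{3.4}$$

where $Kf=[A_i,\chi]Gf$ is supported in $\operatorname{supp}\nabla\chi$. The Green function is smooth off the diagonal. Hence $K$ extends to measures on $\Gamma$, and

$$\|Kf\|_{C^2(\overline\Omega)}\leqslant C|f|_*,\qquad|f|_*=\sup\Big\{\int\phi\,df\ \Big|\ \|\phi\|_{C^2(\mathbb R^3)}\leqslant1\Big\}.\tag{3.5}$$

Up to sign, the leading part of the control which sustains an error $Z$ supported in $\Gamma$ will be

$$\Xi(Z)=A_sE(\partial_tZ+bZ^3)+A_eZ.$$

**Lemma 3.6. (Nearly optimal spots)** *Let $\delta,C_0>0$. There are a number $H_0$ and finitely many profiles $0\leqslant Y\in C_c^\infty(\mathbb R^3\times(0,\tau_Y))$ with $q_Y:=b\iint Y^3\geqslant C_0\tau_Y$ such that the following holds. For every $x_0\in\Gamma_0$ and $H\geqslant H_0$, one of the spots $Z(x,t)=H\,Y(H(x-x_0),H^2t)$ satisfies*

$$\tfrac12\|Z\|_2^2+\tfrac12H^{-4}\|\Xi(Z)\|_2^2\leqslant(\gamma(x_0)+\delta)\,H^{-3}q_Y.\tag{3.6}$$

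**Proof.** • **Step 1.** *Freezing the coefficients.* Fix $x_1\in\Gamma_0$. A superscript $0$ marks operators frozen at $x_1$. Let $\Lambda$ be the Fourier multiplier with symbol $\xi^{\mathrm T}M(x_1)\xi/\xi^{\mathrm T}M_i(x_1)\xi$, and put $U\phi=H^{3/2}\phi(H(\cdot-x_0))$. We claim that, for $\phi\in C_c^\infty(\mathbb R^3)$,

$$\|A_sEU\phi-U\Lambda\phi\|_{L^2(\mathbb R^3)}\to0\quad\text{as }(x_0,H)\to(x_1,\infty).$$

If $\phi=A_i^0\psi$ with $\psi\in C_c^\infty(\mathbb R^3)$, then $U\phi=H^{-2}A_iU\psi+o(1)$ and $EA_iU\psi=U\psi$. Hence $A_sEU\phi=UA_s^0\psi+o(1)$, as claimed. Such $\phi$ are dense in $L^2(\mathbb R^3)$, and $A_sE$ and $\Lambda$ are bounded. This proves the claim.

By dominated convergence in time, $H^3$ times the left side of (3.6) tends to

$$\mathcal E(Y)=\tfrac12\iint Y^2+\tfrac12\iint\big|\Lambda(\partial_tY+bY^3)+A_e^0Y\big|^2.$$

• **Step 2.** *Flat profiles.* Evaluate $\theta$ and $\gamma$ at $x_1$. The number $s=3^{-1/4}(\theta/b)^{1/2}$ satisfies $\frac12(s^2+b^2s^6/\theta^2)=\gamma\,bs^3$. By smoothing $s$ times the indicator function of a cube, we find $0\leqslant Y_0\in C_c^\infty(\mathbb R^3\times(0,1))$ with

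$$\tfrac12\iint\big(Y_0^2+b^2Y_0^6/\theta^2\big)<(\gamma+\delta)\,q_{Y_0}.\tag{3.7}$$

Split $x=(x_\parallel,x_\perp)$ along a direction $\xi$ which realizes the maximum in (1.7). Put $Y_L(x,t)=Y_0(x_\parallel/L,\,x_\perp/L^2,\,t/L)$. Then $q_{Y_L}=L^6q_{Y_0}$ and $\tau_{Y_L}=L$.

In the rescaled variables, the symbol of $\Lambda$ is bounded and tends to $1/\theta$ almost everywhere as $L\to\infty$. The terms with derivatives of $Y_L$ carry a factor $O(1/L)$. By Plancherel's theorem, $L^{-6}\mathcal E(Y_L)$ tends to the left side of (3.7). So for large $L$, the profile $Y=Y_L$ satisfies $q_Y\geqslant C_0\tau_Y$ and $\mathcal E(Y)<(\gamma+\delta)q_Y$.

By Step 1, (3.6) holds for $x_0$ near $x_1$ and large $H$. Finitely many such neighborhoods cover $\Gamma_0$. ∎

**Proposition 3.7.** *Let $\rho=I_i-BJ$, where $J\in L^2[L_0^2(\omega)]$, and where $I_i\in L^\infty[L^2(\Omega)]$ vanishes outside a compact subset of $\omega$. Then $\limsup_{\mu\to0}\mu^{-1/4}m(\mu)\leqslant\iint\gamma\,|I_i|$.*

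**Proof.** Let $\Gamma_0$ be a neighborhood of that compact set. Fix $\delta>0$ and $C_0>\|I_i\|_{L^\infty[L^1(\Omega)]}$, and apply Lemma 3.6.

• **Step 1.** *Placing the spots.* Let $e_j$ be the trilinear hat functions of the lattice $H^{-2/7}\mathbb Z^3$, with nodes $x_j$. Divide $[0,T]$ into $\lceil H^{4/7}\rceil$ equal intervals $\Delta_k$, and put

$$c_{jk}=\int_{\Delta_k}\int_\Omega e_jI_i\,dx\,dt.$$

Then $\sum_j|c_{jk}|\leqslant C_0|\Delta_k|$. For large $H$, only nodes in $\Gamma_0$ occur. Let $q_j,\tau_j$ belong to the profile chosen for $x_j$.

During $\Delta_k$, place $\lfloor H^2|c_{jk}|/q_j\rfloor$ time translates of the spot at $x_j$, with the sign of $-c_{jk}$. Their total duration, summed over $j$, is at most $\sum_j|c_{jk}|\tau_j/q_j\leqslant|\Delta_k|$. We can thus arrange them so that no two spots are present at the same time.

Let $Z$ be the sum of all spots. Since $\Xi$ is odd and local in time, (3.6) gives

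$$\tfrac12\|Z\|_2^2+\tfrac12H^{-4}\|\Xi(Z)\|_2^2\leqslant H^{-1}\sum_{j,k}(\gamma(x_j)+\delta)|c_{jk}|\leqslant H^{-1}\Big(\iint(\gamma+\delta)|I_i|+o(1)\Big).\tag{3.8}$$

There are $O(H^2)$ spots, so $\|Z\|_p^p\leqslant CH^{p-3}$ for $1\leqslant p\leqslant4$. With (2.3), we get

$$\|N(Z)\|_1\leqslant CH^{-1},\qquad\|N(Z)\|_2\leqslant CH^{1/2}.\tag{3.9}$$

Also, $\|Z(t)\|_{L^1(\Omega)}\leqslant CH^{-2}$ for all $t$.

• **Step 2.** *The function $f=\partial_tZ+bZ^3+N(Z)+I_i$ satisfies*

$$\sup_t\Big|\int_0^tf\,ds\Big|_*\leqslant CH^{-4/7}.\tag{3.10}$$

The terms $\partial_tZ$ and $N(Z)$ are covered by Step 1. Test $bZ^3+I_i$ with $\phi$, where $\|\phi\|_{C^2}\leqslant1$. Four errors arise.

- An incomplete interval $\Delta_k$ contributes $O(H^{-4/7})$.
- Replacing $\phi$ by $\sum_j\phi(x_j)e_j$ in the integral against $I_i$ costs $O(H^{-4/7})$, the square of the mesh size.
- Replacing $\phi$ by $\phi(x_j)$ on each spot costs $O(H^{-1})$ in total.
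- What remains cancels up to a rounding error $O(H^{-2})$ for each of the $O(H^{6/7}H^{4/7})$ pairs $(j,k)$.

This proves (3.10).

• **Step 3.** *The control.* Put $y(t)=\int_0^tKf\,ds$ and

$$I=J-A_sEf-A_e(Z+y)\in L^2[L_0^2(\omega)].$$

By (3.5) and (3.10), $\|y(t)\|_{C^2}\leqslant CH^{-4/7}$. The spatial supports of $Z$ and $y$ are disjoint. By (3.4) and $A=BA_e$, the function $\bar z=Z+y$ therefore solves

$$\partial_t\bar z+A\bar z+b\bar z^3+N(\bar z)=-\rho-BI+by^3+N(y),\qquad\bar z(0)=0.$$

The last two terms are uniformly $O(H^{-4/7})$. The gating variable of $\Phi_d+\bar z$ is bounded in $L^\infty[L^2(\Omega)]$. By Lemma 2.3., the true error $z$ for the control $I$ satisfies

$$\|z-Z\|_2\leqslant CH^{-4/7}=o(H^{-1/2}).$$

By (3.9), $\|I+\Xi(Z)\|_2\leqslant CH^{1/2}=o(H^{3/2})$. Hence $F(I)$ differs from the left side of (3.8) by $o(H^{-1})$. Let $H\to\infty$ and then $\delta\to0$. ∎

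### d) Proof of the theorem and the corollaries.

**Proof of Theorem 3.1.** *Part 1)* If the lower limit is finite, apply Proposition 3.5. to nearly optimal controls along a subsequence which realizes it.

If $V(\omega)=0$, there are feasible measures of arbitrarily small mass. As $\mathcal T(\omega)$ is separable, $\rho(t)\perp\mathcal T(\omega)$ for almost all $t$. By Lemma 2.5., $I=-B^{-1}\rho$ is a control. It gives $z=0$, so $m(\mu)=O(\mu)$. Conversely, if some control gives $z=0$, then $\nu=0$ is feasible.

*Part 2)* Here $\mathcal T(\Omega)=\mathbb R$, so $V(\Omega)=\min\gamma\cdot\int_0^T|q|\,dt$. For $0\leqslant\phi\in C_c^\infty(\Omega)$ with integral one, put $I_i=q(t)\phi(x)$. Then $I_i-\rho$ has mean zero, and Proposition 3.7. applies with $J=B^{-1}(I_i-\rho)$. Let $\phi$ concentrate at a minimum point of $\gamma$.

*Part 3)* We have $\rho=I_i-BJ$ with $J=I_i+I_e\in L^2[L^2_0(\omega')]$. So $I_i\,dx\,dt$ is feasible for $\omega'$, which proves the second inequality.

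Let $\nu$ be any feasible measure for $\omega'$. We may discard its mass at $t=0$ and $t=T$. The constraint then extends to all $\varphi\in C^0[0,T]$. Extend $\nu-I_i$ by zero and mollify it in time at scale $\tau$. This gives measures $n(t)$ on $\overline{\omega'}$ of mass at most $C_\tau$, which annihilate $\mathcal T(\omega')\supseteq\mathcal T(\omega)$. Let $n_\delta(t)$ be their mollifications in space at scale $\delta$. Then $|n-n_\delta|_*\leqslant C_\tau\delta$.

Define $K$ with $\Gamma_0=\overline{\omega'}$. By (3.4), $f+Kf$ annihilates $\mathcal T(\omega)$. By mollification, this remains true for measures $f$ supported in $\operatorname{int}\Gamma$. So for small $\delta$, the bounded function

$$\tilde n=n_\delta-K(n-n_\delta)=n-(1+K)(n-n_\delta)$$

is orthogonal to $\mathcal T(\omega)$ at every time. By Lemma 2.5., $\tilde n=B\tilde J$ with $\tilde J\in L^2[L^2_0(\omega)]$. Hence $\rho=(I_i+\tilde n)-B(J+\tilde J)$, and Proposition 3.7. applies to $I_i+\tilde n$.

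This function is the sum of the mollification of $\nu$, the difference between $I_i$ and its mollification, and a term bounded by $C_\tau\delta$. Letting $\delta\to0$ and then $\tau\to0$, we obtain $\limsup\mu^{-1/4}m(\mu)\leqslant\int\gamma\,d|\nu|$. ∎

**Proof of Corollary 3.2.** For $\omega=\omega_r$ and every $r'<r$, the lower and upper limits lie between $V(\omega_r)$ and $V(\omega_{r'})$. The finite monotone function $r\mapsto V(\omega_r)$ has at most countably many jumps. This proves 1). For 2), the choice $\psi=1$ shows that every feasible measure has mass at least $\int_0^T|q|\,dt=\iint I_i$. ∎

**Proof of Corollary 3.3.** Every sequence $\mu\to0$ has a subsequence to which Proposition 3.5. applies, with $\frac12(\alpha+\beta)=V(\omega)$. So equality holds throughout (3.2). Thus $\nu$ is optimal and $\alpha=3\beta$. ∎

## 4. Remote defects and the exponent 1/7.

### a) Statement of the theorem.

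**Definition 4.1. (Remote defect)** *A target has a remote defect if there is $\psi\in\mathcal T(\omega)$, with compact support in $\Omega\setminus\overline\omega$, such that $(\rho(t),\psi)\neq0$ on a set of positive measure.*

No pair of currents acting in $\omega$ can produce such a target.

**Theorem 4.2. (The cost of a remote defect)** *Let Assumptions 2.1. hold, and let $\Omega\setminus\overline\omega\neq\emptyset$.*

*1) Every target with a remote defect satisfies $\liminf_{\mu\to0}\mu^{-1/7}m(\mu)>0$. If $M_i$ is a constant multiple of $M_e$ on $\Omega\setminus\overline\omega$, then even $\inf_{\mu>0}m(\mu)>0$.*

*2) These targets are open and dense in the set of all targets.*

*3) If $M_i$ and $M_e$ are not proportional at some point of $\Omega\setminus\overline\omega$, there is a target with a remote defect and $m(\mu)=O(\mu^{1/7})$.*

The second assertion in 1) is the familiar obstruction for strongly dissipative equations, cf. [Aniţa/Tataru 02]. It is included for comparison with 3).

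### b) The lower bound.

Away from $\overline\omega$, the forcing $BI$ is smooth in $x$. The next lemma uses this to rule out the spots of Section 3.

**Lemma 4.3.** *Let $U'\Subset U\Subset\Omega\setminus\overline\omega$ be concentric balls. Let $\delta\to0$ along a sequence, and let controls $I$, errors $z$ and intervals $\Delta=[t_0,t_1]$ satisfy*

$$\|z\|_2\leqslant1,\qquad\|z(t_0)\|\leqslant1,\qquad\int_\Delta\|z\|^2dt=O(\delta^3),\qquad\int_\Delta\|I\|^2dt=o(\delta^{-11}).$$

*Then $\int_\Delta\int_{U'}|z|^3\,dx\,dt=o(\delta)$.*

**Proof.** • **Step 1.** *Polynomial projections.* Let $U$ have center $x_0$ and radius $r$. Put $\chi=(r^2-|x-x_0|^2)_+$ and $\|u\|_\chi=\|\chi u\|$. For $n=1,2,4,\dots$, let $\Pi_n$ be the orthogonal projection, in this norm, onto the polynomials of degree less than $n$. Put $\Pi_{1/2}=0$.

For such a polynomial $p$, Markov's inequality states that $\sup_U|\nabla p|\leqslant Cn^2\sup_U|p|$. So $|p|\geqslant\frac12\sup_U|p|$ on a ball of radius $cn^{-2}$ on which $\chi\geqslant cn^{-2}$. Hence $\sup_U|p|\leqslant Cn^5\|p\|_\chi$ and

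$$\|p\|_{C^1(\overline U)}\leqslant Cn^7\|p\|_\chi.\tag{4.1}$$

By interior regularity, every $C^k$-norm of $BI(t)$ near $\overline U$ is at most $C_k\|I(t)\|$. By Jackson's theorem, the error of best uniform approximation by these polynomials is at most $C_kn^{-k}$ times the $C^k$-norm. Thus

$$\|(1-\Pi_n)BI(t)\|_\chi\leqslant Cn^{-84}\|I(t)\|.\tag{4.2}$$

• **Step 2.** *Energy estimates.* Put $p=\Pi_nz$ and $u=z-p$, and test (2.2) with $\chi^2u$. We have $(z^3-p^3)u\geqslant u^4/4$. By (2.3), $\|\eta(t)\|\leqslant C$ and

$$|N(z)u|\leqslant\tfrac b8u^4+C(1+\eta^2)+C\big(|p|+p^2+|p\eta|\big)|u|.$$

For $n=1/2$, Lemma 2.2. gives

$$\frac d{dt}\|z\|_\chi^2+\frac b4\int_U\chi^2z^4\,dx\leqslant C\big(1+\|z\|^2+\|BI\|_\chi\|z\|\big).\tag{4.3}$$

For $n\geqslant1$, Lemma 2.2., (4.1) and (4.2) give

$$\frac d{dt}\|u\|_\chi^2+\frac b4\int_U\chi^2u^4\,dx\leqslant C\Big(1+n^{14}\|z\|^2+\big(1+n^{21}\|z\|_\chi^3\big)\|u\|_\chi+n^{-84}\|I\|\,\|z\|\Big).\tag{4.4}$$

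Put $e_n=\sup_\Delta\|z-\Pi_nz\|_\chi$ and $\sigma=\big(\delta^4\int_\Delta\|I\|\,\|z\|\,dt\big)^{1/2}$. By hypothesis, $\sigma\to0$. From (4.3) we get $e_{1/2}^2\leqslant C(1+\sigma^2\delta^{-4})$, whence $\int_\Delta\|z\|_\chi^3\,dt\leqslant C\delta$. Now integrate (4.4) and absorb the term linear in $e_n$. For $1/2\leqslant n\leqslant\delta^{-1/21}$, we find

$$e_n^2+\int_\Delta\int_U\chi^2(z-\Pi_nz)^4\,dx\,dt\leqslant C\big(1+n^{-84}\sigma^2\delta^{-4}\big).\tag{4.5}$$

• **Step 3.** *Summation.* Let $n_*$ be the largest power of two not exceeding $\delta^{-1/21}$. For $n=n_*$, the right side of (4.5) is bounded. Since $\|z-\Pi_{n_*}z\|_\chi\leqslant\|z\|_\chi$, the Cauchy-Schwarz inequality gives

$$\int_\Delta\int_{U'}|z-\Pi_{n_*}z|^3\,dx\,dt\leqslant C\delta^{3/2}.$$

Further, $\Pi_{n_*}z$ is the sum of $z_n=(\Pi_n-\Pi_{n/2})z$ over $n=1,2,4,\dots,n_*$. We have $\|z_n\|_\chi\leqslant\min(\|z\|_\chi,e_{n/2})$. By (4.1) and (4.5),

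$$\|z_n\|_{L^3(U\times\Delta)}\leqslant Cn^7\big(e_{n/2}\,\delta^3\big)^{1/3}\leqslant Cn^7\delta+Cn^{-7}(\sigma\delta)^{1/3}.$$

The sum over $n$ is at most $C\delta^{2/3}+C(\sigma\delta)^{1/3}=o(\delta^{1/3})$. ∎

**Proof of Theorem 4.2., 1).** Take $\psi$ from Definition 4.1., and put $g=(\rho,\psi)$. Suppose the lower limit is zero. With $\delta=\mu^{1/14}$, there is then a sequence of controls with $\|z\|_2\leqslant\delta\to0$ and $\|I\|_2^2=o(\delta^{-12})$.

Choose $c_0>0$ such that $\{|g|>c_0\}$ has measure greater than $c_0$. Fix $L>4c_0^{-3/2}\|\psi\|$, and put $\Delta_t=[t,t+L\delta]$. By Lebesgue's differentiation theorem, for small $\delta$ the inequality

$$\Big|\int_{\Delta_t}g\,ds\Big|\geqslant c_0L\delta\tag{4.6}$$

holds on a set of $t\in(0,T-L\delta)$ of measure at least $c_0$. The function

$$t\longmapsto\frac{\|z(t)\|^2+\|z(t+L\delta)\|^2}{\delta^2}+\frac1{L\delta}\int_{\Delta_t}\Big(\frac{\|z\|^2}{\delta^2}+\frac{\|I\|^2}{1+\|I\|_2^2}\Big)ds$$

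has integral at most $4$. So it is at most $4/c_0$ at some $t$ which satisfies (4.6).

Lemma 4.3. applies to this interval $\Delta_t$. Covering $\operatorname{supp}\psi$ by finitely many balls, we get $\int_{\Delta_t}\int_\Omega|z^3\psi|=o(\delta)$. By (2.3), the terms with $A\psi$ and $N(z)$ in (2.4) have integrals $O(\delta^2)$ over $\Delta_t$. Integration of (2.4) yields

$$c_0L\delta\leqslant4c_0^{-1/2}\|\psi\|\,\delta+o(\delta).$$

This contradicts the choice of $L$.

If $M_i$ is a constant multiple of $M_e$ on $\Omega\setminus\overline\omega$, then $BI=0$ there. By (4.3), a sequence with $\|z\|_2\to0$ would be bounded in $L^4(\operatorname{supp}\psi\times(0,T))$. It would tend to zero in $L^3$ on this set, and (2.4) would give $g=0$. ∎

### c) Density and sharpness.

**Lemma 4.4.** *Every nonempty open subset of $\Omega\setminus\overline\omega$ contains a ball $U$ carrying a differential operator $P$ with the following properties. Its coefficients are smooth and real, they have no common zero, and its formal adjoint satisfies $P^*C_c^\infty(U)\subset\mathcal T(\omega)$.*

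**Proof.** We use a classical dimension count, cf. [Gromov 86], Section 2.3.8. We seek $P,\widetilde P$ of order at most six with $PA_i=\widetilde PA_s$. At each point, this is a homogeneous linear algebraic system of $\binom{11}3=165$ equations for $2\binom93=168$ coefficients. Its matrix is smooth in $x$. Near a point of maximal rank, it has a smooth solution without zeros.

If $P$ vanished at a point, so would $\widetilde PA_s$. Comparison of leading symbols shows that $\widetilde P$ would vanish there too, which is excluded.

Finally, for $\phi\in C_c^\infty(U)$ we have $A_iP^*\phi=A_s\widetilde P^*\phi$. Hence $(BI,P^*\phi)=(I,\widetilde P^*\phi)=0$ for all $I\in L_0^2(\omega)$. ∎

**Proof of Theorem 4.2., 2).** Openness holds because $\rho$ depends continuously on $\Phi_d$. Take $\psi=P^*\phi\neq0$, and let $\rho_s$ be the defect of $\Phi_d+st\psi$. Then $\int_0^T(\rho_s,\psi)\,dt$ is a cubic polynomial in $s$ with leading coefficient $\frac b4T^4\int_\Omega\psi^4dx>0$. It has at most three zeros. ∎

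**Lemma 4.5.** *Under the hypothesis of Theorem 4.2., 3), there are $g\in C_c^\infty(\omega)$ with mean zero and $\psi\in\mathcal T(\omega)\cap C_c^\infty(\Omega\setminus\overline\omega)$ such that $((Bg)^3,\psi)\neq0$.*

**Proof.** Apply Lemma 4.4. in an open set where the tensors are not proportional, and place the origin in $U$. Let $k$ be the order of $P$ at the origin, and let $\pi(\partial)\neq0$ be its part of order $k$ there. It suffices to find $g$ with $P((Bg)^3)(0)\neq0$.

• **Step 1.** *Prescribing Taylor polynomials.* Let $\xi\in\mathbb C^3$ satisfy

$$\xi^{\mathrm T}M(0)\xi=0\neq\xi^{\mathrm T}M_i(0)\xi.\tag{4.7}$$

We claim that for each $j\geqslant0$ there is a complex $g\in C_c^\infty(\omega)$ with mean zero and

$$Bg=(\xi\cdot x)^j+O(|x|^{j+1}).\tag{4.8}$$

We follow the duality proof of the Runge property due to Lax and Malgrange. Let $\ell$ be a distribution of order at most $j+2$, supported at the origin, which annihilates the constants and all $A_s^{-1}g$. Define a distribution $u$ by $\langle u,\phi\rangle=\langle\ell,A_s^{-1}(\phi-\bar\phi)\rangle$, where $\bar\phi$ is the mean of $\phi$. Then $A_su=\ell$ in $\Omega$, and $u$ equals a constant $u_0$ on $\omega$.

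A solution of $A_su=0$ on a connected open set is constant if it is constant on a nonempty open subset ([Aronszajn 57]). So $u-u_0$ is supported at the origin. By ellipticity, its order is at most $j$. By (4.7), $A_s(\xi\cdot x)^{j+2}=O(|x|^{j+1})$. Hence $\ell$ annihilates $(\xi\cdot x)^{j+2}$.

By duality in the finite-dimensional space of Taylor polynomials, some $g$ satisfies $A_s^{-1}g=\text{const}+(\xi\cdot x)^{j+2}+O(|x|^{j+3})$. Apply $A_i$ and divide by $-(j+2)(j+1)\,\xi^{\mathrm T}M_i(0)\xi$. This gives (4.8).

• **Step 2.** *Products of three functions.* Suppose that $P((Bg)^3)(0)=0$ for all real $g$. By polarization, $P(Bg_1\,Bg_2\,Bg_3)(0)=0$ for all complex $g_1,g_2,g_3$.

The two quadratic forms in (4.7) define distinct nondegenerate projective conics, which have at most four common points. So (4.7) has three linearly independent solutions $\xi_1,\xi_2,\xi_3$. By (4.8), $\pi(\partial)$ annihilates every product $(\xi_1\cdot x)^{j_1}(\xi_2\cdot x)^{j_2}(\xi_3\cdot x)^{j_3}$ with $j_1+j_2+j_3=k$. These products span the homogeneous polynomials of degree $k$. Thus $\pi=0$, a contradiction. ∎

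**Proof of Theorem 4.2., 3).** • **Step 1.** *The target.* Take $g$ from Lemma 4.5., and put $\zeta=Bg\in C^\infty(\overline\Omega)$. Let $(\Phi_d,W_d)$ solve (2.1) with $s=-b\zeta^3$ and initial values $\Phi_0,W_0$.

Lemma 2.3., applied on $[0,h]$ with $\bar v\equiv\Phi_0$, gives $\|\Phi_d(h)-\Phi_0\|+\|W_d(h)-W_0\|\leqslant Ch$. Applied to the solution and its time shift, it then gives $\partial_t\Phi_d\in L^\infty[L^2(\Omega)]$. Testing (2.1) with $\Phi_d(t)$ at fixed $t$, we find $\Phi_d\in L^\infty[\mathrm X]$. So $\Phi_d$ and $W_d$ belong to $L^\infty[L^6(\Omega)]$. Therefore $I_{ion}(\Phi_d,W_d)$ and $A\Phi_d$ belong to $L^\infty[L^2(\Omega)]$.

Hence $\Phi_d$ is a target. Its defect $\rho=-b\zeta^3$ is remote by Lemma 4.5.

• **Step 2.** *A pulse train.* Fix $0\leqslant\alpha_0\in C_c^\infty(0,1)$ with $\int\alpha_0^3\,dt=1$. For small $\delta$, put

$$\alpha(t)=\delta^{-2}\sum_{k\geqslant0}\alpha_0\Big(\frac{t-k\delta}{\delta^7}\Big),\qquad\beta(t)=b\int_0^t(1-\alpha^3)\,ds,\qquad I=-\alpha'g.$$

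The function $\alpha^3$ has mean one over each period of length $\delta$. Thus

$$|\beta|\leqslant b\delta,\qquad\|\alpha\|_{L^2(0,T)}\leqslant C\delta,\qquad\|I\|_2\leqslant C\delta^{-6}.$$

The function $\bar z=\alpha\zeta+\beta\zeta^3$ satisfies $\bar z(0)=0$ and $\partial_t\bar z+b\alpha^3\zeta^3=-\rho-BI$. So it solves (2.2) with the additional right-hand sides

$$s_1=A\bar z,\qquad s_2=b(\bar z^3-\alpha^3\zeta^3)+N(\bar z).$$

We have $\|s_1\|_{L^2[\mathrm X^*]}\leqslant C\delta$. The function $\eta$ belonging to $\bar z$ is uniformly $O(\delta)$. Hence $|s_2|\leqslant C(\alpha^2+\alpha+\delta)$, and $\|s_2\|_{L^1[L^2(\Omega)]}\leqslant C\delta$.

By Lemma 2.3., the true error satisfies $\|z\|_2\leqslant\|\bar z\|_2+C\delta\leqslant C\delta$. Therefore $m(\mu)\leqslant C(\delta^2+\mu\delta^{-12})$. The choice $\delta=\mu^{1/14}$ gives $m(\mu)\leqslant C\mu^{1/7}$. ∎
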